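\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\x}{\mathbf x}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\sh}{\widehat\sigma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Spectral alignment for deep networks]{Spectral alignment of stochastic gradient descent for deep networks and general mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ben Arous, Gheissari, Huang and Jagannath proved that online SGD aligns with the outlier eigenspaces of the empirical Hessian and gradient matrices in two tasks with isotropic Gaussian data. We prove alignment for sub-Gaussian mixtures with arbitrary means and labels, and for networks of any depth, over exponentially many steps. For one layer, we recover their theorem for non-Gaussian and anisotropic noise, and extend it from the diagonal blocks to the full matrices. For smooth networks of any depth, the misalignment with the gradient and Gauss--Newton matrices is bounded at every step by the recent decrease of the loss plus the noise variance. For ReLU networks we prove time-averaged alignment of every neuron with its Hessian and gradient blocks, adding a small jitter to the pre-activations when the depth exceeds two. The order of the error is optimal. At low signal-to-noise ratio, SGD can instead align with the bottom eigenvector.
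\end{abstract}
\maketitle

\section{Introduction}

A network trained for classification has many parameters, but its loss is strongly curved in only a few directions. In experiments, the Hessian has a bulk near zero and a few outliers, which come from its Gauss--Newton part \cite{Sagun,Papyan}. Training soon concentrates in the span of the outlier eigenvectors \cite{GurAri}. These observations were made for deep networks on real data, and they seem to depend little on the details of either.

The rigorous picture is narrower. Ben Arous, Gheissari, Huang and Jagannath \cite{BGHJ} considered online stochastic gradient descent (SGD) with weight decay, on mixtures of Gaussians with covariance $I_d/\lambda$ and $\lambda$ large. They showed that after a burn-in, and up to a fixed rescaled time, each block of the iterate lives in the top eigenspace of the corresponding block of the empirical Hessian. The same holds for the second moment matrix of the gradient, called the G-matrix. Their theorems cover two tasks: logistic regression with linearly independent means, and the XOR mixture with a two-layer ReLU network. Each proof passes to the limiting equations for summary statistics \cite{BGJ} and studies their long-time behavior. They ask whether the Gaussian assumption can be dropped.

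Later work has sharpened both parts of that method. The same authors \cite{BGHJ2} computed the limiting bulk and outliers for isotropic Gaussian mixtures at every $\lambda$, as functions of the summary statistics. From this they deduced spectral transitions for logistic regression at initialization and early in training. Gheissari and Jagannath \cite{GJ} showed that the limiting equations persist for noise with i.i.d.\ coordinates, if the means and the initialization are delocalized. Montanari and Wang \cite{MW} studied Hessian outliers along gradient descent for Gaussian multi-index models. For deep networks, Garrod and Keating \cite{GK} described the Hessian and the gradient at collapsed solutions of the unconstrained features model, where the data are replaced by free variables.

To obtain alignment from the limiting equations, one still has to understand their solutions separately for each architecture and each configuration of means. We know of no alignment theorem along the SGD trajectory for a deep nonlinear network on a general mixture.

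\subsection{Our contributions}
We prove alignment by an argument that uses no limiting equations and no spectral gap. The noise is sub-Gaussian at scale $\lambda^{-1/2}$. It may be anisotropic, have dependent coordinates, and depend on the class. The bounds hold at finite $d$, for exponentially many steps.
\begin{enumerate}
\item For a single layer, Theorem~\ref{thm:one} contains the main theorem of \cite{BGHJ} and extends it to all such noise. It also gives alignment of the whole parameter vector with the full matrices.
\item For smooth activations, any depth, and arbitrary means and labels, Theorem~\ref{thm:smooth} gives alignment of every block of parameters at every step where the loss has plateaued. For analytic activations, Theorem~\ref{thm:analytic} bounds the number of exceptional steps independently of the length of training.
\item For ReLU networks, Theorem~\ref{thm:relu} gives alignment of every neuron with its Hessian and G-matrix blocks, on average over any time window.
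\item Proposition~\ref{prop:sharp} shows that the error $1/\lambda$ is optimal, and that alignment with the top eigenspace can fail completely for small $\lambda$.
\end{enumerate}

The multi-layer results have three limitations. For smooth hidden layers we treat the Gauss--Newton part of the Hessian, not the whole Hessian. For ReLU networks of depth at least three we add a jitter of size $1/\lambda$ to the pre-activations. Finally, our ReLU theorem applies to the XOR task, but as a time average it does not imply the every-step statement of \cite{BGHJ} for that task.

\section{Main Results}

A sample consists of a hidden label $a\in[k]$, drawn with probabilities $(p_a)$, a class label $y=y(a)\in[q]$ with $q\ge2$, and a feature vector $Y=\mu_a+Z\in\R^d$. We assume that
\begin{equation}\label{eq:noise}
|\mu_a|\le 1,\qquad \E\exp\big(\lambda (u\cdot Z)^2/4\big)\le 2\quad\text{for all unit vectors }u.
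\end{equation}
This holds for $Z\sim\mathcal N(0,I_d/\lambda)$. The noise need not be centered or independent of $a$.

The network has depth $D\ge1$, hidden widths at most $K$, activation $g$, and parameters $\x=(W^1,\dots,W^D)$. Starting from $h^0=Y$, it computes
\[
z^j=W^jh^{j-1}+\tau\xi^j,\quad h^j=g(z^j)\quad(1\le j<D),\qquad f=z^D=W^Dh^{D-1}\in\R^q .
\]
The jitter $\tau\xi^j$ is absent, that is $\tau=0$, except in case (J) of Section~\ref{sec:relu}. We use the cross-entropy loss $L=-\log\pi_y$, where $\pi=\operatorname{softmax}(f)$. For $D\ge2$ we also allow the last row of $W^D$ to be frozen at zero, which gives the binary cross-entropy when $q=2$. Derivatives are then taken in the remaining coordinates, and no argument changes.

Given i.i.d.\ training samples $\mathbf Y^1,\dots,\mathbf Y^M$, online SGD with step size $\delta$ and weight decay $\beta$ is
\[
\x_{\ell+1}=(1-\delta\beta)\x_\ell-\delta\nabla L(\x_\ell,\mathbf Y^{\ell+1}),
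\]
as in \cite[Section 5]{BGHJ}. The regularized population loss is $\Phi(\x)=\E L(\x)+\frac\beta2|\x|^2$. One unit of rescaled time is $m=\lceil1/\delta\rceil$ steps.

The empirical matrices are formed from $n$ i.i.d.\ samples, and $\Eh$ denotes the average over them. Let $J=\partial f/\partial\x$ and $\Sigma_\pi=\diag(\pi)-\pi\pi^T$. The empirical risk, the G-matrix and the Gauss--Newton matrix are
\[
\widehat R=\Eh L,\qquad \widehat G=\Eh\big[\nabla L^{\otimes2}\big],\qquad \widehat F=\Eh\big[J^T\Sigma_\pi J\big].
\]
The difference $\nabla^2\widehat R-\widehat F$ involves only second derivatives of $f$. Hence, for a set $I$ of coordinates,
\begin{equation}\label{eq:HF}
\nabla^2_{II}\widehat R=\widehat F_{II}\quad\text{whenever $f$ is locally linear in $\x_I$.}
\end{equation}
In particular this holds for the last layer of any network.

Throughout, $\beta,R_0,c_\delta,\alpha$ are arbitrary positive numbers, and we assume that
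\begin{equation}\label{eq:standing}
\begin{gathered}
|\x_0|\le R_0,\qquad \delta\le c_\delta/d,\qquad n\ge\alpha d,\\
\lambda\ge\lambda_0,\qquad d\ge\lambda\max(\lambda,k),\qquad m\le M\le e^{c_0d/\lambda}.
\end{gathered}
\end{equation}
The constants $\lambda_0,c_0,c,C$ depend only on $\beta,R_0,c_\delta,\alpha,D,K,q$ and the number $A_0\ge1$ below, unless we say otherwise. \emph{With high probability} means with probability at least $1-Ce^{-cd/\lambda}$. A random initialization, such as $\mathcal N(0,I_d/d)$ rows in the first layer, is handled by conditioning on it.

For a positive semidefinite matrix $A$, let $\Lambda_1(A)\ge\Lambda_2(A)\ge\cdots$ be its eigenvalues, padded with zeros. Let $E_r(A)$ be the span of its top $r$ eigenvectors. Ties are broken arbitrarily, and $E_r(A)$ is the whole space if $r$ exceeds the dimension. The next definition is from \cite{BGHJ}.

\begin{defn}
Let $\rho(v,V)=|P_Vv|/|v|$, where $P_V$ is the orthogonal projection onto the subspace $V$, and let $\rho(0,V)=0$. The vector $v$ \emph{lives in} $V$ up to error $\varepsilon$ if $\rho(v,V)\ge1-\varepsilon$.
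\end{defn}

\subsection{Classifying linearly separable mixtures}
Let $D=1$, $q=k$ and $y(a)=a$, and write $\x^a\in\R^d$ for the classifier of class $a$. The $n$ samples may be test data, or they may be the training data.

\begin{thm}\label{thm:one}
Suppose that all $p_a$, and all eigenvalues of the Gram matrix $(\mu_a\cdot\mu_{a'})$, are at least $\kappa>0$. With high probability, for all $\ell\le M$ and $a\in[k]$,
\begin{enumerate}
\item $\x^a_\ell$ lives in $E_k(\nabla^2_{aa}\widehat R(\x_\ell))$ and in $E_k(\widehat G_{aa}(\x_\ell))$,
\item $\x_\ell$ lives in $E_{k(k-1)}(\nabla^2\widehat R(\x_\ell))$ and in $E_k(\widehat G(\x_\ell))$,
\end{enumerate}
up to error $C(e^{-c\delta\ell}+\lambda^{-1})$, where $C$ may also depend on $\kappa$.
\end{thm}

For isotropic Gaussian noise and $M=T_f/\delta$, item (1) gives \cite[Theorem 2.1]{BGHJ}, with burn-in time $T_0=O(\log(1/\varepsilon))$ and any sample ratio $\alpha>0$. For training data it needs order $d$ samples, where \cite{BGHJ} needs order $d\log d$.

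\subsection{Classifying general mixtures via deep networks}
From now on the means, the weights $p_a$ and the labels $y(a)$ are arbitrary. Our first class of networks is the following.
\begin{itemize}
\item[(S)] $D$ is arbitrary, $g\in C^2$, and $|g'(z)|$, $|g''(z)|$ and $|g(z)-zg'(z)|$ are at most $A_0$. The $n$ samples may be test or training data.
\end{itemize}
This includes the activations $\tanh$, sigmoid, softplus, GELU and SiLU, as well as the case $D=1$.

In this generality weight decay may send some neurons to zero, so we measure the error additively. A \emph{neuron} is the set of coordinates in one row of one $W^j$.

\begin{defn}
To a set $I$ of parameter coordinates assign the ranks
\[
(r_I,r_I')=\begin{cases}(k_0,k_0)&\text{if $I$ is a neuron of the first layer,}\\ (k,k)&\text{if $I$ is a neuron of a later layer,}\\ (k,\,k(q-1))&\text{otherwise,}\end{cases}
\]
where $k_0=\dim\Span(\mu_1,\dots,\mu_k)$. The \emph{misalignment} at $\x$ is
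\[
\cM(\x)=\max_I\Big\{\dist\big(\x_I,E_{r_I}(\widehat G_{II}(\x))\big)^2+\dist\big(\x_I,E_{r'_I}(\widehat F_{II}(\x))\big)^2\Big\}.
\]
In case (S) the maximum is over all sets $I$, including each layer and the whole network. For ReLU networks it is over all neurons.
\end{defn}

\begin{thm}\label{thm:smooth}
In case (S), with high probability,
\begin{equation}\label{eq:pointwise}
\cM(\x_\ell)\le C\big(\Phi(\x_{\ell-m})-\Phi(\x_\ell)\big)_++\frac C\lambda\qquad\text{for all }m\le\ell\le M,
\end{equation}
and
\begin{equation}\label{eq:average}
\frac1{t-s}\sum_{s\le\ell<t}\cM(\x_\ell)\le C\Big(\frac1{\delta(t-s)}+\frac1\lambda\Big)\qquad\text{for all }0\le s<t\le M.
\end{equation}
\end{thm}

So the network is aligned on every plateau of the loss, whether it is near a good classifier, a bad one, or a saddle. The constants do not depend on $k$ or on the geometry of the means.

The theorems of \cite{BGHJ} exclude the first $T_0(\varepsilon)/\delta$ steps. In a non-convex landscape SGD may leave a saddle late, so we do not expect the exceptional steps to come first. Their number is nevertheless of the same order, however long the training runs.

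\begin{thm}\label{thm:analytic}
In case (S), let $g$ be real analytic. There is a constant $C'$, which may also depend on $g$, $(p_a)$, $y(\cdot)$ and the Gram matrix of the means, such that with high probability, for all $\varepsilon\in(0,1]$,
\[
\#\big\{\ell\le M:\ \cM(\x_\ell)>\varepsilon+C'\lambda^{-1/2}\big\}\le \frac{C'}{\varepsilon\delta}.
\]
\end{thm}

\subsection{ReLU networks}\label{sec:relu}
Now let $g(z)=\max(z,0)$ with $g'(0)=0$, and let the $n$ samples be independent of the training data. We consider two cases.
\begin{itemize}
\item[(R)] $D=2$. For all orthonormal $e,e'\in\R^d$, conditionally on $a$, the vector $\sqrt\lambda\,(e\cdot Z,e'\cdot Z)$ has a density that is at most $A_0(1+|S|)^{-5}$ at each $S\in\R^2$.
\item[(J)] $D$ is arbitrary and $\tau=1/\lambda$. The entries of the $\xi^j$ are i.i.d.\ uniform on $[-1,1]$, independent of $(a,Z)$, and drawn afresh with each sample.
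\end{itemize}
Case (R) includes Gaussian mixtures whose covariances lie between a constant multiple of $I_d/\lambda$ and $I_d/\lambda$. Case (J) needs no condition on the data beyond \eqref{eq:noise}. It uses a variant of the noisy rectified units of \cite{NH}, with jitter much smaller than the scale $\lambda^{-1/2}$ of the data noise. As in \cite{BGHJ}, the Hessian is computed pointwise, with $g''=0$. By \eqref{eq:HF}, its neuron blocks equal those of $\widehat F$.

\begin{thm}\label{thm:relu}
In cases (R) and (J), the bound \eqref{eq:average} holds with high probability. Here $\cM$ measures the distance of each neuron from the top eigenspaces of its blocks of the Hessian and the G-matrix.
\end{thm}

By Markov's inequality, $\cM(\x_\ell)\le\varepsilon+T_f/\lambda$ for all but $C/(\varepsilon\delta)$ of the first $T_f/\delta$ steps, for each $\varepsilon\in(0,1]$. For the XOR mixture, $k_0=2$ and $k=4$. These are the ranks found in \cite{BGHJ} for the two layers.

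\begin{rem}
Since $1-\rho\le1-\rho^2$, the block $\x_I$ lives in its two eigenspaces up to error $\cM(\x)/|\x_I|^2$. No layer is small once the network beats the constant predictors. Indeed, setting $W^j=0$ makes the output independent of $y$, so the risk becomes at least the entropy of $y$. By Lemmas~\ref{lem:confine} and~\ref{lem:taylor}, this changes the risk by at most $C|W^j|$. Thus if $\E L(\x_\ell)$ is below that entropy by $\eta$, then $|W^j|\ge c\eta$ for every $j$.
\end{rem}

\subsection{Sharpness}
Both parts of the next statement concern the Gaussian model of \cite[Theorem 2.1]{BGHJ}, with $\lambda$ fixed and $d\to\infty$.

\begin{prop}\label{prop:sharp}
In the setting of Theorem~\ref{thm:one}, let $Z\sim\mathcal N(0,I_d/\lambda)$ be independent of $a$, and use test data. Let $A$ be $\nabla^2_{11}\widehat R(\x_\ell)$ or $\widehat G_{11}(\x_\ell)$.
\begin{enumerate}
\item Let $n=\lceil\alpha d\rceil$. There are $c,T_0>0$, which may depend on $\kappa$, such that for all large $\lambda$ and each $\ell\in[T_0/\delta,M]$, we have $1-\rho(\x^1_\ell,E_k(A))\ge c/\lambda$ with probability $1-o(1)$.
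\item Let $k=2$ and $p_1=p_2$, with orthonormal means. In place of \eqref{eq:standing}, assume that $|\x_0|\le R_0$, $\delta d\to0$, $\delta\ell\to\infty$ and $n/d\to\infty$. There is $\lambda_1(\beta)>0$ such that for $\lambda<\lambda_1$, the alignment of $\x^1_\ell$ with the \emph{bottom} eigenvector of $A$ tends to $1$ in probability. In particular $\rho(\x_\ell^1,E_2(A))\to0$.
\end{enumerate}
\end{prop}

That such Hessians can have outliers below the bulk was observed in \cite{LM}.

\subsection{Outline and ideas of proof}
The proofs have three steps.
\begin{enumerate}
\item In Section~\ref{sec:matrices} we show that the mean gradient is close to the top eigenspaces at every point of a bounded region. The reason is that its tensor square is dominated by $\widehat G$, and after a truncation by a multiple of $\widehat F$. A cluster that produces only a weak outlier therefore contributes only weakly to the gradient, and no gap is needed.
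\item In Section~\ref{sec:sgd} we show that SGD stays bounded and is nearly stationary unless the loss is falling. At a stationary point, $\beta\x$ is minus the mean gradient. This identity was used in \cite{Zangrando} to bound the numerical rank of weight matrices by the within-cluster variation; see also \cite{Galanti}. We start from the usual descent argument \cite{GL}. The additional work is to keep its error of order $1/\lambda$ at the step size $1/d$, in the presence of the kinks of ReLU.
\item In Section~\ref{sec:conc} we compare the empirical and population gradients.
\end{enumerate}
Section~\ref{sec:proofs} combines these steps, and Section~\ref{sec:sharp} proves Proposition~\ref{prop:sharp}.

\subsection{Global notation}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\odot$ for the entrywise product. The notation $X\lesssim X'$ means $X\le CX'$. We set $\nabla\Phi=\E\nabla L+\beta\x$; for ReLU this is a definition, and we never use differentiability of $\Phi$. We take $\lambda_0\ge1$ large enough that $\delta\le1$ and $\gamma:=1-\delta\beta\in(0,1)$.

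\section{Analysis of the empirical matrices}\label{sec:matrices}

This section is deterministic. We work in the set $\cB=\{\x:|W^j|\le R_j\text{ for all }j\}$, whose radii are constants chosen in Lemma~\ref{lem:confine}.

\subsection{Preliminary calculations}
Backpropagation gives
\[
b^D=\pi-e_y,\qquad b^j=g'(z^j)\odot(W^{j+1})^Tb^{j+1},\qquad \nabla_{W^j}L=b^j\otimes h^{j-1},
\]
where $e_y$ is a standard basis vector. On $\cB$, for $j\ge1$, we have $|b^j|\lesssim1$ and $|z^j|,|h^j|\lesssim1+|W^1Y|$.

Let $u=(U^1,\dots,U^D)$ be a direction in parameter space, and put $u'=(U^2,\dots,U^D)$. The derivatives along $u$ satisfy $\dot h^0=0$ and
\begin{equation}\label{eq:forward}
\dot z^j=U^jh^{j-1}+W^j\dot h^{j-1},\qquad \dot h^j=g'(z^j)\odot\dot z^j,\qquad Ju=\dot z^D,\qquad u\cdot\nabla L=b^D\cdot Ju .
\end{equation}
By induction on $j$, on $\cB$,
\begin{equation}\label{eq:zeta}
|Ju|+|u\cdot\nabla L|\lesssim\zeta(u):=|U^1Y|+|u'|\,(1+|W^1Y|).
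\end{equation}

A bar will denote a quantity evaluated at the noiseless sample with the same hidden label, so that $Y=\mu_a$ and $\xi=0$. We add the subscript $a$ when needed.

\begin{lem}\label{lem:linear}
Let $\x\in\cB$ and $|u|\le1$. For $j\ge1$, both $|z^j-\bar z^j|$ and $|h^j-\bar h^j|$ are $\lesssim|W^1Z|+\tau$. In case (S), moreover,
\[
|(J-\bar J)u|+|u\cdot(\nabla L-\nabla\bar L)|\lesssim|W^1Z|+|U^1Z|.
\]
\end{lem}

\begin{proof}
The first claim holds because $g$ is Lipschitz. For the second, $\dot z^1-\dot{\bar z}^1=U^1Z$, and \eqref{eq:forward} gives
\begin{align*}
\dot h^j-\dot{\bar h}^j&=g'(z^j)\odot(\dot z^j-\dot{\bar z}^j)+\big(g'(z^j)-g'(\bar z^j)\big)\odot\dot{\bar z}^j,\\
\dot z^{j+1}-\dot{\bar z}^{j+1}&=U^{j+1}(h^j-\bar h^j)+W^{j+1}(\dot h^j-\dot{\bar h}^j).
\end{align*}
Since $g'$ is Lipschitz and $|\dot{\bar z}^j|\lesssim1$, induction bounds $(J-\bar J)u$. Finally,
\[
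u\cdot(\nabla L-\nabla\bar L)=b^D\cdot(J-\bar J)u+(\pi-\bar\pi)\cdot\bar Ju,
\]
and the softmax is Lipschitz.
\end{proof}

\subsection{Alignment without a spectral gap}

\begin{lem}\label{lem:gapfree}
Let $A\succeq0$, and suppose that $(u\cdot v)^2\le C_1\,u^TAu$ for all $u$. Then $\dist(v,E_r(A))^2\le C_1\Lambda_{r+1}(A)$ for every $r$.
\end{lem}

\begin{proof}
Let $u$ be the projection of $v$ onto $E_r(A)^\perp$. Then $|u|^4=(u\cdot v)^2\le C_1\Lambda_{r+1}(A)|u|^2$.
\end{proof}

Define the empirical noise level by $\sh^2=\|\Eh[ZZ^T]\|+\tau^2$. Then $\Eh|UZ|^2\le\sh^2|U|^2$ for every matrix $U$.

\begin{prop}\label{prop:static}
If $\sh\lesssim1$, then $\cM(\x)\lesssim|\nabla\widehat R(\x)+\beta\x|^2+\sh^2$ for all $\x\in\cB$.
\end{prop}

\begin{proof}
Fix a set $I$ in the definition of $\cM$, and let $(A,r)$ be $(\widehat G_{II},r_I)$ or $(\widehat F_{II},r_I')$. Below, $u$ is a unit vector supported on $I$.

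\emph{Step 1: $\Lambda_{r+1}(A)\lesssim\sh^2$.} By the min-max principle, it suffices to show that $u^TAu\lesssim\sh^2$ on a subspace of codimension at most $r$. Note that $0\preceq\Sigma_\pi\preceq I_q$.

Suppose that $I$ is a neuron of layer $j$. Then \eqref{eq:forward} gives $|Ju|\lesssim|u\cdot h^{j-1}|$, so $u^TAu\lesssim\Eh(u\cdot h^{j-1})^2$. Require $u$ to be orthogonal to all $\bar h^{j-1}_a$. This has codimension at most $k$, and $k_0$ if $j=1$. Now $u\cdot h^{j-1}=u\cdot(h^{j-1}-\bar h^{j-1})$. This equals $u\cdot Z$ if $j=1$, and is $O(|W^1Z|+\tau)$ otherwise. In both cases its mean square is $\lesssim\sh^2$.

For other $I$ we are in case (S). For $\widehat G$, impose the $k$ conditions $u\cdot\nabla\bar L_a=0$. Then $u^TAu=\Eh(u\cdot(\nabla L-\nabla\bar L))^2$. For $\widehat F$, require each $\bar J_au$ to be a multiple of $(1,\dots,1)$, which amounts to $k(q-1)$ conditions. That vector is in the kernel of $\Sigma_\pi$, so $u^TAu\le\Eh|(J-\bar J)u|^2$. Lemma~\ref{lem:linear} bounds both quantities by $C\sh^2$.

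\emph{Step 2: $\dist(\nabla_I\widehat R,E_r(A))\lesssim\sh$.} For $\widehat G$, Jensen's inequality gives $(u\cdot\nabla\widehat R)^2\le u^TAu$, and we apply Lemma~\ref{lem:gapfree} and Step 1.

For $\widehat F$, observe that for every $w\in\R^q$,
\[
w^T\Sigma_\pi w=\sum_{y'}\pi_{y'}(w_{y'}-\pi\cdot w)^2\ge\pi_y\,(b^D\cdot w)^2 .
\]
Call a sample good if $|W^1Z|\le1$. A good sample has $|f|\lesssim1$, and hence $\pi_y\ge c$. Let $v=\Eh[\mathbf 1_{\rm good}\nabla_IL]$. Taking $w=Ju$ and using Jensen's inequality, we get $(u\cdot v)^2\lesssim u^TAu$. Therefore $\dist(v,E_r(A))\lesssim\sh$. For a sample that is not good, \eqref{eq:zeta} gives
\[
|u\cdot\nabla L|\lesssim1+|W^1Z|+|U^1Z|\lesssim|W^1Z|\,\big(|W^1Z|+|U^1Z|\big).
\]
Averaging, and maximizing over $u$, yields $|\nabla_I\widehat R-v|\lesssim\sh^2\lesssim\sh$.

The proposition follows from Step 2 and the identity $\beta\x_I=(\nabla\widehat R+\beta\x)_I-\nabla_I\widehat R$.
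\end{proof}

\section{Analysis of the SGD trajectories}\label{sec:sgd}

In this section we prove the following two statements.

\begin{prop}\label{prop:energy}
With high probability, $\x_\ell\in\cB$ for all $\ell\le M$, and for all $0\le s<t\le M$,
\[
\frac\delta2\sum_{s\le\ell<t}|\nabla\Phi(\x_\ell)|^2\le\Phi(\x_s)-\Phi(\x_t)+\frac{C(1+\delta(t-s))}\lambda+C\,\mathbf 1_{\text{\rm case (R)}} .
\]
\end{prop}

\begin{prop}\label{prop:point}
In case (S), with high probability, for all $m\le t\le M$,
\[
c\,|\nabla\Phi(\x_t)|^2\le\Phi(\x_{t-m})-\Phi(\x_t)+C/\lambda .
\]
\end{prop}

We write the SGD step as
\[
\Delta_\ell=\x_{\ell+1}-\x_\ell=-\delta\big(\nabla\Phi(\x_\ell)+H_\ell\big),\qquad H_\ell=\nabla L(\x_\ell,\mathbf Y^{\ell+1})-\E\nabla L(\x_\ell).
\]
In such expressions, $\E$ averages over a fresh sample with the iterates held fixed.

\subsection{Tail estimates}
Jensen's inequality over the rows of a matrix $U\ne0$, together with \eqref{eq:noise}, gives
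\begin{equation}\label{eq:UZ}
\E\exp\Big(\frac{\lambda|UZ|^2}{4|U|^2}\Big)\le2,\qquad\text{and hence}\qquad\E|UZ|^2\le\frac{4|U|^2}{\lambda}.
\end{equation}
In particular $0\le\Phi\lesssim1$ and $|\nabla\Phi|\lesssim1$ on $\cB$.

Let $Z_1,\dots,Z_N$ be independent copies of $Z$. For a unit vector $u$, the exponential Markov inequality shows that $\sum_i(u\cdot Z_i)^2>4(N+3d)/\lambda$ has probability at most $e^{-3d}$. A union bound over a $\frac12$-net of the sphere with at most $5^d$ points gives
\begin{equation}\label{eq:net}
\mathbb P\Big(\Big\|\sum_{i\le N}Z_iZ_i^T\Big\|>\frac{16(N+3d)}\lambda\Big)\le e^{-d}.
\end{equation}

Let $\Omega$ be the event that for all $\ell<M$ the noise $Z$ of the sample $\mathbf Y^{\ell+1}$ satisfies
\begin{equation}\label{eq:Omega}
|Z|^2\le\frac{64d}\lambda,\qquad|W^1_\ell Z|^2\le\frac d{\lambda^2}|W_\ell^1|^2,\qquad\sum_ap_a(\mu_a\cdot Z)^2\le\frac d{\lambda^2}.
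\end{equation}
By \eqref{eq:net} with $N=1$ and by \eqref{eq:UZ}, each inequality fails with probability at most $2e^{-d/(4\lambda)}$. So $\Omega$ holds with high probability if $c_0$ is small.

\begin{lem}\label{lem:mart}
Fix $s<t$. For $s\le\ell<t$, let $u_\ell$ be a vector determined by the first $\ell$ training samples. Outside an event of probability $2e^{-cd/\lambda}$, if $\x_\ell\in\cB$ for all these $\ell$, then
\[
\delta\Big|\sum_{s\le\ell<t}u_\ell\cdot H_\ell\Big|\le\frac\delta2\sum_{s\le\ell<t}|u_\ell|^2+\frac1\lambda .
\]
\end{lem}

\begin{proof}
Replace $u_\ell$ by zero when $\x_\ell\notin\cB$. By \eqref{eq:zeta} and \eqref{eq:UZ}, given the past, $u_\ell\cdot H_\ell$ is centered with sub-Gaussian norm $\lesssim|u_\ell|$. Its conditional moment generating function is therefore at most $\exp(C_1\theta^2|u_\ell|^2)$ \cite[Section 2.5]{Vershynin}. For $\theta=1/(2C_1)$, the variables $\exp\big(\pm\theta\sum u_\ell\cdot H_\ell-\frac\theta2\sum|u_\ell|^2\big)$ have mean at most $1$. By Markov's inequality the bound fails with probability at most $2e^{-\theta/(\delta\lambda)}$.
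\end{proof}

We apply this lemma $O(M^2)$ times in total. For small $c_0$, all these applications hold simultaneously with high probability.

\subsection{Confining the SGD to a compact set}

\begin{lem}\label{lem:confine}
There are constants $R_1,\dots,R_D$ such that, on $\Omega$, we have $\x_\ell\in\cB$ for all $\ell\le M$. Moreover, each step $\Delta_\ell=(U^1,u')$ satisfies
\begin{equation}\label{eq:step}
\sum_ap_a|U^1\mu_a|^2+\frac{|U^1|^2}\lambda+|u'|^2\lesssim\frac\delta{\lambda^2}.
\end{equation}
In particular $|\Delta_\ell|^2\lesssim\delta/\lambda$ and $\E\zeta(\Delta_\ell)^2\lesssim\delta/\lambda^2$.
\end{lem}

\begin{proof}
For one sample, put $T_j=W^j\cdot\nabla_{W^j}L=b^j\cdot W^jh^{j-1}$. The loss is convex and nonnegative in $f$, and equals $\log q$ at $f=0$. Hence $T_D=b^D\cdot f\ge-\log q$. For $j<D$, let $w=(W^{j+1})^Tb^{j+1}$. Then
\[
T_j-T_{j+1}=\sum_iw_i\big(g'(z_i^j)(z^j_i-\tau\xi_i^j)-g(z^j_i)\big).
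\]
In all three cases this is at most $2A_0\sqrt K|w|$ in absolute value. The norm $|w|$ is bounded in terms of $|W^{j+1}|,\dots,|W^D|$ alone. So $T_j\ge-\Gamma_j$ on $\cB$, where $\Gamma_j>0$ involves only the radii $R_{j+1},\dots,R_D$. We can therefore choose $R_D,\dots,R_1$ in this order so that $R_j\ge R_0$ and $\beta R_j^2\ge2\Gamma_j+1$.

Suppose that $\x_\ell\in\cB$. On $\Omega$ we have $\delta|\nabla L|^2\lesssim\delta(1+|Y|^2)\lesssim1/\lambda$, so $\delta|\nabla L|^2\le1$ if $\lambda_0$ is large. Then
\[
|W^j_{\ell+1}|^2=\gamma^2|W_\ell^j|^2-2\gamma\delta T_j+\delta^2|\nabla_{W^j}L|^2\le(1-\delta\beta)R_j^2+2\delta\Gamma_j+\delta\le R_j^2 .
\]
The first claim follows by induction.

Next, $U^1=-\delta(b^1\otimes Y+\beta W^1_\ell)$ and $|u'|\lesssim\delta(1+|W^1_\ell Y|)$, where $Y$ comes from $\mathbf Y^{\ell+1}$. By \eqref{eq:Omega}, each term on the left of \eqref{eq:step} is $\lesssim\delta^2(1+d/\lambda^2)$. This is $\lesssim\delta/\lambda^2$, because $d\ge\lambda^2$ and $\delta d\le c_\delta$. The last claim follows from \eqref{eq:step} and \eqref{eq:UZ}.
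\end{proof}

\subsection{Descent of the loss}
Let $B(z,z')=g(z+z')-g(z)-g'(z)z'$. In case (S) we have $|B(z,z')|\le A_0|z'|^2$. For ReLU,
\begin{equation}\label{eq:B}
0\le B(z,z')\le|z'|\,\mathbf 1\{|z|\le|z'|\}.
\end{equation}

\begin{lem}\label{lem:taylor}
Let $\x,\x+u\in\cB$, and fix a sample. Let $\Delta z^j$ be the change in $z^j$ from $\x$ to $\x+u$. Then $|\Delta z^j|\lesssim\zeta(u)$, and
\[
|L(\x+u)-L(\x)-u\cdot\nabla L(\x)|\lesssim\zeta(u)^2+\sum_{j<D}\sum_i|W^{j+1}e_i|\,|B(z^j_i,\Delta z_i^j)| .
\]
\end{lem}

\begin{proof}
Define $\Delta h^j$ in the same way. The first bound follows by induction from $\Delta z^j=U^jh^{j-1}+(W^j+U^j)\Delta h^{j-1}$. For the second, $\Delta z^1=\dot z^1$, and
\[
\Delta z^{j+1}-\dot z^{j+1}=W^{j+1}\big(g'(z^j)\odot(\Delta z^j-\dot z^j)+B(z^j,\Delta z^j)\big)+U^{j+1}\Delta h^j .
\]
The last term is $\lesssim|u'|\zeta(u)\le\zeta(u)^2$. By induction, $|\Delta z^D-Ju|$ obeys the stated bound. The first and second derivatives of $L$ in $f$ are bounded, so the lemma follows.
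\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
We work on $\Omega$. Sums run over $s\le\ell<t$. Let $Q_\ell=\Phi(\x_{\ell+1})-\Phi(\x_\ell)-\Delta_\ell\cdot\nabla\Phi(\x_\ell)$. Lemma~\ref{lem:mart} with $u_\ell=\nabla\Phi(\x_\ell)$ gives
\[
\Phi(\x_t)-\Phi(\x_s)\le-\frac\delta2\sum|\nabla\Phi(\x_\ell)|^2+\frac1\lambda+\sum Q_\ell .
\]
By Lemmas~\ref{lem:confine} and~\ref{lem:taylor},
\[
Q_\ell\lesssim\frac\delta\lambda+\sum_{j<D}\sum_i|W_\ell^{j+1}e_i|\,\E|B(z^j_i,\Delta z^j_i)| .
\]
In case (S), each expectation is $\lesssim\E\zeta(\Delta_\ell)^2$. In case (J), $\Delta z^j$ does not depend on $\xi^j$. Integrating \eqref{eq:B} over $\xi^j_i$ first, we bound each expectation by $\E|\Delta z_i^j|^2/\tau\lesssim\lambda\,\E\zeta(\Delta_\ell)^2$. In both cases $Q_\ell\lesssim\delta/\lambda$, and we are done.

Consider case (R). Fix a hidden neuron, with incoming row $w_\ell$ and outgoing column $v_\ell$. Put $U=w_{\ell+1}-w_\ell$ and $B_\ell=\E B(w_\ell\cdot Y,U\cdot Y)\ge0$. We must show that
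\begin{equation}\label{eq:goal}
\sum|v_\ell|B_\ell\lesssim1+\delta(t-s)/\lambda .
\end{equation}
The difficulty is that the data noise does not smooth the kink when $w_\ell$ is small.

\emph{Step 1: balancing.} We use the balancing identity for homogeneous activations, as in \cite{DHL}. For each sample, $v\cdot\nabla_vL=w\cdot\nabla_wL$. Hence
\[
|v_{\ell+1}|^2-|w_{\ell+1}|^2\le\gamma^2\big(|v_\ell|^2-|w_\ell|^2\big)+\delta^2|\nabla_vL|^2 .
\]
By \eqref{eq:Omega}, the last term is $\lesssim\delta/\lambda^2$. Iterating gives $|v_\ell|^2-|w_\ell|^2\lesssim\gamma^{2\ell}+\lambda^{-2}$, and so
\[
|v_\ell|\le|w_\ell|+C\eta_\ell,\qquad\text{where }\eta_\ell=\gamma^\ell+\lambda^{-1}.
\]

\emph{Step 2: $|w_\ell|B_\ell\lesssim\delta/\lambda$.} Assume that $w_\ell\ne0$. Let $e=w_\ell/|w_\ell|$, and choose a unit vector $e'\perp e$ with $U\in\Span(e,e')$. Condition on $a$, and put
\[
S=\sqrt\lambda\,(e\cdot Z,e'\cdot Z),\qquad\omega_a=|U\cdot\mu_a|+|U|/\sqrt\lambda .
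\]
On the shell $N-1\le|S|<N$ we have $|U\cdot Y|\le2N\omega_a$. There, the event $|w_\ell\cdot Y|\le|U\cdot Y|$ confines the first coordinate of $S$ to an interval of length $4N\sqrt\lambda\,\omega_a/|w_\ell|$. The second coordinate lies in $[-N,N]$, and the density is at most $A_0N^{-5}$. By \eqref{eq:B} and \eqref{eq:step},
\[
|w_\ell|B_\ell\le16A_0\sqrt\lambda\sum_ap_a\omega_a^2\sum_{N\ge1}N^{-2}\lesssim\delta\lambda^{-3/2}.
\]

\emph{Step 3: $\sum\eta_\ell B_\ell\lesssim1+\delta(t-s)/\lambda$.} We treat $\sum B_\ell$ like the local time in Tanaka's formula. Let $\Theta(w)=\E g(w\cdot Y)$ and $\Theta'(w)=\E[g'(w\cdot Y)Y]$. On $\cB$ we have $0\le\Theta\lesssim1$ and $|\Theta'|\lesssim1$. By definition,
\[
B_\ell=\Theta(w_{\ell+1})-\Theta(w_\ell)-\Theta'(w_\ell)\cdot(w_{\ell+1}-w_\ell).
\]
The weights $\eta_\ell$ decrease and are at most $2$. Summation by parts therefore gives $\sum\eta_\ell(\Theta(w_{\ell+1})-\Theta(w_\ell))\lesssim1$. Let $u_\ell$ equal $\eta_\ell\Theta'(w_\ell)$ in the coordinates of this neuron, and zero elsewhere. By Lemma~\ref{lem:mart}, the remaining part of $\sum\eta_\ell B_\ell$ is
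\[
\delta\sum u_\ell\cdot\big(\nabla\Phi(\x_\ell)+H_\ell\big)\lesssim\delta\sum\eta_\ell+\frac1\lambda\lesssim1+\frac{\delta(t-s)}\lambda .
\]
The three steps together give \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:point}]
Let $s=t-m$, $X_\ell=\x_\ell-\x_s$, and $\mathcal S=\delta\sum_{s\le\ell<t}|\nabla\Phi(\x_\ell)|^2$. We have
\[
|X_{\ell+1}|^2=|X_\ell|^2-2\delta X_\ell\cdot\big(\nabla\Phi(\x_\ell)+H_\ell\big)+|\Delta_\ell|^2 .
\]
Sum this identity, and use Lemma~\ref{lem:mart} with $u_\ell=X_\ell$, Lemma~\ref{lem:confine}, and $m\delta\le2$. For $s<t'\le t$ we get
\[
|X_{t'}|^2\le2\delta\sum_{s\le\ell<t'}|X_\ell|^2+\mathcal S+C/\lambda .
\]
Gronwall's inequality gives $\max_{s\le\ell\le t}|X_\ell|^2\lesssim\mathcal S+1/\lambda$.

In case (S) the function $\Phi$ is $C^2$. By Lemma~\ref{lem:taylor}, its first-order Taylor remainder on $\cB$ is $O(|u|^2)$. Its Hessian is therefore bounded on the convex body $\cB$, so $\nabla\Phi$ is Lipschitz there. Thus
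\[
|\nabla\Phi(\x_t)|^2\lesssim|\nabla\Phi(\x_\ell)|^2+\mathcal S+1/\lambda\qquad(s\le\ell<t).
\]
Averaging over $\ell$ gives $|\nabla\Phi(\x_t)|^2\lesssim\mathcal S+1/\lambda$. Now bound $\mathcal S$ by Proposition~\ref{prop:energy}.
\end{proof}

\section{Concentration of the empirical gradient}\label{sec:conc}

\begin{lem}\label{lem:conc}
With high probability, $\sh^2\lesssim1/\lambda$, and $|\nabla\widehat R(\x_\ell)-\E\nabla L(\x_\ell)|^2\lesssim1/\lambda$ for all $\ell\le M$.
\end{lem}

\begin{proof}
The first claim is \eqref{eq:net} with $N=n\ge\alpha d$. By Lemma~\ref{lem:confine}, we may assume that all $\x_\ell$ lie in $\cB$.

In case (S), let $\widehat p_a$ be the empirical frequency of the hidden label $a$. By Lemma~\ref{lem:linear} and \eqref{eq:UZ}, simultaneously for all $\x\in\cB$,
\begin{equation}\label{eq:noiseless}
\Big|\nabla\widehat R-\sum_a\widehat p_a\nabla\bar L_a\Big|\lesssim\sh,\qquad\Big|\E\nabla L-\sum_ap_a\nabla\bar L_a\Big|\lesssim\lambda^{-1/2}.
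\end{equation}
The variable $\sum_a|\widehat p_a-p_a|$ has mean at most $\sqrt{k/n}\lesssim\lambda^{-1/2}$. By the bounded differences inequality, it exceeds its mean by $\lambda^{-1/2}$ with probability at most $e^{-n/(2\lambda)}$. Since $|\nabla\bar L_a|\lesssim1$, the claim holds uniformly on $\cB$. No independence from the trajectory was used.

In cases (R) and (J), fix $\x\in\cB$ and let $V=(b^j\otimes\bar h^{j-1})_{j\le D}$. Then $|V|\lesssim1$. By Lemma~\ref{lem:linear}, for unit $u$,
\[
|u\cdot(\nabla L-V)|\lesssim|U^1Z|+|W^1Z|+\tau .
\]
So the empirical and population means of $\nabla L-V$ have norm $\lesssim\sh+\lambda^{-1/2}$. The variable $|\Eh V-\E V|$ has mean $\lesssim n^{-1/2}$. By bounded differences, it is $\lesssim\lambda^{-1/2}$ outside an event of probability $e^{-cn/\lambda}$. The test data are independent of the trajectory, so a union bound over $\ell\le M$ completes the proof.
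\end{proof}

\section{Proofs of main theorems}\label{sec:proofs}

By Proposition~\ref{prop:static} and Lemmas~\ref{lem:confine} and~\ref{lem:conc}, with high probability,
\begin{equation}\label{eq:key}
\cM(\x_\ell)\lesssim|\nabla\Phi(\x_\ell)|^2+1/\lambda\qquad\text{for all }\ell\le M .
\end{equation}
We work on this event and on those of Section~\ref{sec:sgd}.

\begin{proof}[Proof of Theorems~\ref{thm:smooth} and~\ref{thm:relu}]
The bound \eqref{eq:average} follows from \eqref{eq:key} and Proposition~\ref{prop:energy}, since $\Phi$ is bounded on $\cB$. The bound \eqref{eq:pointwise} follows from \eqref{eq:key} and Proposition~\ref{prop:point}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Here $\nabla^2\widehat R=\widehat F$ and $k_0=k$. The function $\Phi$ is $\beta$-strongly convex, so $\mathcal E_t=\Phi(\x_t)-\min\Phi$ satisfies $2\beta\mathcal E_t\le|\nabla\Phi(\x_t)|^2$. Proposition~\ref{prop:point} then gives
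\[
(1+2\beta c)\,\mathcal E_t\le\mathcal E_{t-m}+C/\lambda .
\]
Iterating, we get $\mathcal E_t\lesssim\eta:=e^{-c'\delta t}+1/\lambda$ for some $c'>0$. A second use of Proposition~\ref{prop:point} gives $|\nabla\Phi(\x_t)|^2\lesssim\eta$; for $t<m$ this is trivial. By \eqref{eq:key}, $\cM(\x_t)\lesssim\eta$.

It remains to bound $|\x^a_t|$ from below. By \eqref{eq:noiseless},
\[
\beta\x_t^a=\sum_{a'}p_{a'}\big(\mathbf 1_{a'=a}-\bar\pi_{a'}(a)\big)\mu_{a'}+O(\sqrt\eta),
\]
where $\bar\pi_{a'}$ is the softmax output at the input $\mu_{a'}$. The logits at $\mu_a$ are bounded on $\cB$, so the coefficient of $\mu_a$ is at least $c\kappa$. The sum therefore has norm at least $c\kappa^{3/2}$. If $\eta$ is below a constant depending on $\kappa$, it follows that $|\x_t|\ge|\x^a_t|\ge c\kappa^{3/2}/(2\beta)$. Both items then follow from $1-\rho(v,V)\le\dist(v,V)^2/|v|^2$. For larger $\eta$ they hold trivially after increasing $C$.
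\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
In this proof, constants have the same dependence as $C'$. Let $\bar\Phi=\sum_ap_a\bar L_a+\frac\beta2|\x|^2$. By Lemma~\ref{lem:linear} and \eqref{eq:noiseless},
\[
|\Phi-\bar\Phi|+|\nabla\Phi-\nabla\bar\Phi|\lesssim\lambda^{-1/2}\quad\text{on }\cB .
\]
Split $W^1=W^\parallel+W^\perp$, where the rows of $W^\parallel$ lie in the span of the means and those of $W^\perp$ are orthogonal to it. In a suitable orthonormal basis of that span,
\[
\bar\Phi(\x)=\Psi(W^\parallel,|W^\perp|,W^2,\dots,W^D),\qquad|\nabla\bar\Phi|=|\nabla\Psi|,
\]
for a real analytic function $\Psi$ that does not depend on $d$ or $\lambda$.

The \L ojasiewicz inequality \cite{Loj} states that near any point $x_*$ one has $|\Psi-\Psi(x_*)|^\theta\le C|\nabla\Psi|$, for some $\theta\in(0,1)$ and $C$. After shrinking the neighborhood we may replace $\theta$ by $1$. The arguments of $\Psi$ range over a fixed compact set, which finitely many such neighborhoods cover. So there is a finite set $\mathcal C\subset\R$ with
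\[
\dist(\Phi(\x),\mathcal C)\lesssim|\nabla\Phi(\x)|+\lambda^{-1/2}\qquad\text{for all }\x\in\cB .
\]

Suppose that $\Phi(\x_t)>\Phi(\x_{t-m})$. By Proposition~\ref{prop:point}, both this increase and $|\nabla\Phi(\x_t)|^2$ are $\lesssim1/\lambda$. The interval between the two values then lies in the $C_1\lambda^{-1/2}$-neighborhood $\mathcal U$ of $\mathcal C$, for a suitable $C_1$.

Let $\varphi_t$ be the Lebesgue measure of $[0,\Phi(\x_t)]\setminus\mathcal U$. We have just shown that $\varphi_t\le\varphi_{t-m}$ for all $m\le t\le M$. Also,
\[
\big(\Phi(\x_{t-m})-\Phi(\x_t)\big)_+\le\varphi_{t-m}-\varphi_t+2C_1|\mathcal C|\lambda^{-1/2}.
\]
By \eqref{eq:pointwise}, if $C'$ is large, every $t\ge m$ with $\cM(\x_t)>\varepsilon+C'\lambda^{-1/2}$ has $\varphi_{t-m}-\varphi_t\ge c\varepsilon$. These differences are nonnegative, and their sum over $t$ telescopes to at most $Cm$. Hence there are at most $Cm/\varepsilon$ such $t$. Adding the first $m$ steps proves the theorem.
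\end{proof}

\section{Sharpness of the results}\label{sec:sharp}

In both parts of Proposition~\ref{prop:sharp} we have $A=\Eh[wYY^T]$. The weight $w\in[0,1]$ is $\pi_1(1-\pi_1)$ for the Hessian and $(\pi_1-\mathbf 1_{y=1})^2$ for the G-matrix.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(1)]
Write $\mathbf 1_a$ for the indicator that the hidden label is $a$. Then
\[
A=\sum_a\Eh[\mathbf 1_aw]\,\mu_a\mu_a^T+O(\lambda^{-1/2})
\]
in operator norm. Samples with $|W^1Z|\le1$ have $w\ge c$, and the others form a fraction $\lesssim\sh^2$. So for large $\lambda$, with probability $1-o(1)$, we have $\Eh[\mathbf 1_aw]\ge\Eh[\mathbf 1_aw^2]\ge c$ for all $a$. It follows that $\Lambda_k(A)\ge c$.

Let $v$ be the projection of $\x_\ell^1$ onto $E_k(A)$. By Theorem~\ref{thm:one} and its proof, $c\le|v|\le C$ when $T_0$ and $\lambda$ are large. We can write $v=Av'$ with $|v'|\lesssim1$. The expansion of $A$ then forces $\sum_a(\mu_a\cdot v')^2\ge c$.

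Let $P$ be the projection onto the orthogonal complement of all $\mu_a$ and all $\x_\ell^a$. Then
\[
\dist(\x^1_\ell,E_k(A))\ge|PAv'|\ge\Big|\sum_a(\mu_a\cdot v')\,\Xi_a\Big|-C\sh^2,\qquad\text{where }\Xi_a=\Eh[\mathbf 1_aw\,PZ].
\]
Condition on $\x_\ell$, on the hidden labels of the test samples, and on their components $(I_d-P)Z$. This fixes all weights $w$. The $\Xi_a$ are then independent centered Gaussian vectors with covariances $\Eh[\mathbf 1_aw^2]P/(n\lambda)$. Since $P$ has rank at least $d-2k$, their Gram matrix is
\[
\frac d{n\lambda}\Big(\diag\big(\Eh[\mathbf 1_aw^2]\big)_a+o(1)\Big)
\]
in probability. The distance is thus at least $c\lambda^{-1/2}-C\lambda^{-1}$. The claim follows from $1-\rho\ge(1-\rho^2)/2$ and $|\x^1_\ell|\lesssim1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(2)]
Let $u=(\mu_1-\mu_2)/\sqrt2$, $\bar\mu=(\mu_1+\mu_2)/2$ and $\nu=\sqrt{\lambda/2}$. Let $\chi=1$ for class $1$ and $\chi=-1$ for class $2$. Then
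\[
Y=\lambda^{-1/2}\chi Tu+\bar\mu+Z^\perp,
\]
where $\chi$, $T\sim\mathcal N(\nu,1)$ and $Z^\perp\sim\mathcal N(0,(I_d-uu^T)/\lambda)$ are independent. Write $\psi(z)=1/(1+e^{-z})$.

We first find the minimizer $\x_*$ of $\Phi$. At $\x^1=-\x^2=\theta\sqrt\lambda\,u/2$ we have $\pi_1-\mathbf 1_{y=1}=-\chi\psi(-\theta T)$. So $\nabla\Phi$ vanishes there exactly when
\[
\E[T\psi(-\theta T)]=\beta\nu^2\theta .
\]
The left side is positive at $\theta=0$. It vanishes at $\theta=2\nu$, because $e^{-(z-\nu)^2/2}\psi(-2\nu z)$ is even in $z$. Hence there is a root $\theta\in(0,2\nu)$, and by strong convexity it gives $\x_*$. Gaussian integration by parts shows that, as $\nu\to0$,
\[
\theta=\frac{\nu\,\E\psi(-\theta T)}{\E\psi'(\theta T)+\beta\nu^2}=2\nu\,(1+o(1)).
\]

At $\x_*$ the weight $w$ is a function of $T$, so
\[
\E[wYY^T]=\frac{\E[wT^2]}\lambda\,uu^T+\E[w]\Big(\bar\mu\bar\mu^T+\frac{I_d-uu^T}\lambda\Big).
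\]
With $z=\theta T$, the two choices of $w$ are
\[
\psi'(z)=\tfrac14-\tfrac1{16}z^2+O(|z|^3),\qquad\psi(-z)^2=\tfrac14-\tfrac14z+\tfrac1{16}z^2+O(|z|^3).
\]
We have $\E[T^2-1]=\nu^2$, $\E[T(T^2-1)]=2\nu+\nu^3$ and $\E[T^2(T^2-1)]=2+O(\nu^2)$. Both weights therefore give
\[
\E[w(T^2-1)]=-\nu^2/4+o(\nu^2).
\]
For $\lambda<\lambda_1(\beta)$ this is negative. Since $\bar\mu\perp u$, the vector $u$ then spans the bottom eigenspace of $\E[wYY^T]$, with a gap independent of $d$.

Now fix such a $\lambda$, and let constants depend on it. Strong convexity and $\E|\nabla L|^2\lesssim d$ give
\[
\E|\x_{\ell+1}-\x_*|^2\le(1-\delta\beta)\,\E|\x_\ell-\x_*|^2+C\delta^2d
\]
for small $\delta$, where the expectation is over the trajectory. So $|\x_\ell-\x_*|\to0$ in probability. The weight $w$ is Lipschitz in the logits, so $\x\mapsto\E[wYY^T]$ is Lipschitz in operator norm, uniformly in $d$. Given $\x_\ell$, the vectors $\sqrt w\,Y$ are i.i.d.\ with bounded sub-Gaussian norm. Bernstein's inequality and a net, as in \cite[Section 6]{BGHJ}, give $\|A-\E[wYY^T]\|\lesssim\sqrt{d/n}$ with probability $1-o(1)$. Thus $A$ is within $o(1)$ of the population matrix at $\x_*$. By the gap, its bottom eigenvector is within $o(1)$ of $\pm u$, and so is $\x^1_\ell/|\x_\ell^1|$.
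\end{proof}

\end{document}
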